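# A short proof of a corrected convergence theorem for locating a moving service facility

Claude

*Autonomous unpublished manuscript*

**Abstract** Puerto and Rodríguez-Chía (2006) proposed a Weiszfeld type algorithm for finding a trajectory in $L^p$, $1<p\le 2$, that minimizes a function $g$ of its smoothed distances to finitely many demand trajectories. Their main theorem asserts strong convergence, for a fixed smoothing parameter, when the data lie in $W^{1,p}$ and $g$ is quasiconvex and $C^1$ with positive partial derivatives. We show that this statement is false as printed. Its proof uses the quasiconcavity of $g(z_1^{1/p},\dots,z_n^{1/p})$, which does not follow from the hypotheses. With that assumption made explicit, we give a short elementary proof, valid for arbitrary $L^p$ data. Without it, the same argument shows that the algorithm converges to the optimum exactly when its steps tend to zero, and that a variant with a step length rule always does.

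**Keywords** Location · Weiszfeld algorithm · Hyperbolic approximation

## 1 Introduction

A single facility location problem asks where to place one server so as to minimize a cost that depends on its distances to given clients. When the clients move, positions become trajectories and the problem is posed in a function space. Bounded sequences in such a space need not have convergent subsequences, and this is the main obstacle to extending the classical convergence proofs.

For fixed clients, the standard method is that of Weiszfeld (1937); see Kuhn (1973) and the survey of Beck and Sabach (2015). Eyster et al. (1973) smoothed the distances by the hyperbolic approximation, and Morris and Verdini (1979) studied the smoothed iteration for $l_p$ distances. Morris (1981) allowed powers of these distances, and Frenk et al. (1994) considered more general objectives. Eckhardt (1980) applied the method to generalized Weber problems in Banach spaces. For moving clients, Puerto and Rodríguez-Chía (1999) treated the weighted sum of $L^p$ distances.

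Puerto and Rodríguez-Chía (2006), cited below as [PR], replaced that sum by a general function $g$ of smoothed distances. Their main result, [PR, Theorem 4.1], concerns $1<p\le2$ and a fixed smoothing parameter. It states that the iterates converge strongly to an optimal solution if $g$ is quasiconvex, increasing and continuously differentiable, and if the demand functions and the starting function belong to $W^{1,p}$. The proof combines an existence theorem, a descent property, estimates for the derivatives of the iterates, weak compactness, the compact embedding of $W^{1,p}$ in $L^p$, and Zangwill's theorem. We know of no later proof.

The statement cannot be proved as printed: Example 4.1 below satisfies all its hypotheses, and the iterates alternate between two nonoptimal points. The error is at the start of the proof of [PR, Proposition 3.1], where the function $\varphi(z)=g(z_1^{1/p},\dots,z_n^{1/p})$ is said to be quasiconcave. This is true for weighted sums, but not for every admissible $g$.

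We keep the hypotheses of [PR] on $g$ and $p$, keep the smoothing parameter fixed, and drop the Sobolev hypothesis. In this setting we prove strong convergence to the optimum (1) for the original algorithm, when $\varphi$ is quasiconcave; (2) for the original algorithm and any admissible $g$, if and only if the steps tend to zero; and (3) for every admissible $g$, once a step length rule is added. The rule leaves the algorithm unchanged in case (1).

The simplification comes from one observation. In the optimality equation, different instants of time interact only through the $n$ distances to the demand functions. Once these $n$ numbers converge, what remains at each instant is a strictly increasing equation in one real unknown. This forces pointwise convergence, and dominated convergence turns it into convergence in norm. Compactness is needed only in finite dimensions.

Section 2 states the model and an optimality condition. Section 3 describes the algorithm and its descent property. Section 4 contains the convergence proofs and the counterexample, and Section 5 closes with some remarks.

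## 2 Model formulation and preliminary results

Let $I$ be a bounded interval of positive length, and fix $1<p\le2$ and $\varepsilon>0$. We view a trajectory $I\to\mathbb R^m$ as a real function on $\Omega=I\times\{1,\dots,m\}$, which carries the product of Lebesgue and counting measure. The space used in [PR] is then $X_p=L^p(\Omega)$ with its usual norm. Integrals are over $\Omega$, and relations between functions hold almost everywhere (a.e.).

Given demand functions $a_1,\dots,a_n\in X_p$, put
$$
\xi_i(x)=\big((x-a_i)^2+\varepsilon^2\big)^{1/2},\qquad d_i(x)=\|\xi_i(x)\|_p,\qquad d=(d_1,\dots,d_n).
$$
Each $d_i$ is positive, and it is continuous because $|\xi_i(x)-\xi_i(y)|\le|x-y|$. The problem, numbered (4) in [PR], is
$$
\min_{x\in X_p} f(x):=g(d(x)).\tag{1}
$$
Throughout the paper we assume:

**(H)** *On $(0,\infty)^n$, the function $g$ is quasiconvex and continuously differentiable, and $\partial_i g>0$ for all $i$.*

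Positivity of the partial derivatives is the sense in which [PR] uses the word "increasing"; see the text after formula (9) there.

It is convenient to write $f=\varphi\circ D$, where
$$
D_i(x)=d_i(x)^p=\int\xi_i(x)^p,\qquad \varphi(z)=g\big(z_1^{1/p},\dots,z_n^{1/p}\big).
$$
Define the positive numbers
$$
\lambda_i(x)=\partial_i\varphi(D(x))=\tfrac1p\,\partial_ig(d(x))\,d_i(x)^{1-p}\tag{2}
$$
and the function
$$
G(x)=\sum_i\lambda_i(x)\,\psi(x-a_i),\qquad\text{where }\ \psi(s)=s\,(s^2+\varepsilon^2)^{p/2-1}.\tag{3}
$$
Formally $pG$ is the gradient of $f$, but we never need to differentiate $f$. The function $\psi$ is strictly increasing, since
$$
\psi'(s)=\big((p-1)s^2+\varepsilon^2\big)(s^2+\varepsilon^2)^{p/2-2}>0 .
$$

We use one standard fact about a differentiable quasiconvex function $h$ on $(0,\infty)^n$:
$$
h(v)\le h(u)\quad\Longrightarrow\quad\nabla h(u)\cdot(v-u)\le0.\tag{4}
$$
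It holds because $h\le h(u)$ on the segment from $u$ to $v$. For quasiconcave $h$, both inequalities in (4) are reversed.

**Lemma 2.1** *If $x\in X_p$ and $G(x)=0$, then $x$ is the unique optimal solution of Problem* (1).

*Proof* Let $y\in X_p$, $y\ne x$. The Cauchy–Schwarz inequality for the plane vectors $(x-a_i,\varepsilon)$ and $(y-a_i,\varepsilon)$ reads
$$
\xi_i(x)^2+(x-a_i)(y-x)\le\xi_i(x)\,\xi_i(y).
$$
It is strict wherever $y\neq x$, since the two vectors are not parallel there. Multiply by $\xi_i(x)^{p-2}$. All terms are then integrable, because $|\psi(x-a_i)|\le\xi_i(x)^{p-1}\in L^{p/(p-1)}$. Integrating and applying Hölder's inequality on the right, we get
$$
\int\psi(x-a_i)(y-x)<d_i(x)^{p-1}\big(d_i(y)-d_i(x)\big).
$$
Now multiply by $p\lambda_i(x)$ and sum over $i$. By (2) and (3),
$$
0=p\int G(x)(y-x)<\nabla g(d(x))\cdot\big(d(y)-d(x)\big).
$$
Hence $f(y)>f(x)$ by (4). □

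## 3 The dynamic hyperbolic Weiszfeld algorithm

For $x\in X_p$ define the following functions on $\Omega$:
$$
w_i(x)=\lambda_i(x)\,\xi_i(x)^{p-2},\qquad W(x)=\sum_iw_i(x),\qquad Tx=\frac{\sum_iw_i(x)\,a_i}{W(x)} .
$$
Starting from $x^0\in X_p$, the algorithm is
$$
x^{q+1}=Tx^q,\qquad q=0,1,2,\dots\tag{5}
$$
This is Algorithm (10) of [PR], since the factor $1/p$ in (2) cancels. The definitions give
$$
|Tx|\le\max_i|a_i|,\qquad G(x)=W(x)\,(x-Tx).\tag{6}
$$
In particular $T$ maps $X_p$ into itself.

The next lemma is the classical quadratic majorization argument for Weiszfeld's method (Kuhn 1973; Voss and Eckhardt 1980). Its combination with the quasiconcavity of $\varphi$ in Proposition 3.1 follows [PR], where it is credited to Frenk et al. (1994).

**Lemma 3.1** *For every $x\in X_p$,*
$$
\Delta(x):=\int W(x)\,(x-Tx)^2\ \le\ \frac2p\,\nabla\varphi(D(x))\cdot\big(D(x)-D(Tx)\big).
$$

*Proof* Let $y=Tx$. The concave function $s\mapsto s^{p/2}$ lies below its tangent at $\xi_i(x)^2$, so
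$$
\begin{aligned}
\xi_i(x)^p-\xi_i(y)^p&\ge\frac p2\,\xi_i(x)^{p-2}\big((x-a_i)^2-(y-a_i)^2\big)\\
&=\frac p2\,\xi_i(x)^{p-2}\big((x-y)^2+2(x-y)(y-a_i)\big).
\end{aligned}
$$
Multiply by $\lambda_i(x)$ and sum over $i$. The cross terms cancel because $\sum_iw_i(x)(y-a_i)=0$. Integration gives the claim. □

**Proposition 3.1** *If $\varphi$ is quasiconcave, then $f(Tx)<f(x)$ unless $Tx=x$.*

*Proof* Suppose $f(Tx)\ge f(x)$. By the quasiconcave form of (4), the right-hand side in Lemma 3.1 is at most $0$. Since $W(x)>0$, it follows that $Tx=x$. □

## 4 Convergence of the algorithm

Fix $x^0\in X_p$, and let
$$
M=\max\{|x^0|,|a_1|,\dots,|a_n|\}\in X_p,\qquad K=\{x\in X_p:|x|\le M\}.
$$
The set $K$ is convex and contains $x^0$, and $T(K)\subset K$ by (6). For $x\in K$ we have $\varepsilon\le\xi_i(x)\le2M+\varepsilon$. Hence $D(K)$ lies in a compact box $B\subset(0,\infty)^n$, and
$$
W(x)\le C:=\varepsilon^{p-2}\max_B\sum_i\partial_i\varphi\qquad(x\in K).
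$$
Together with (6), this gives
$$
|G(x)|\le C\,|x-Tx|,\qquad \int G(x)^2\le C\,\Delta(x)\qquad(x\in K).\tag{7}
$$

The following lemma takes the place of the Sobolev space argument.

**Lemma 4.1** *Let $(x^q)$ be a sequence in $K$ such that $G(x^q)\to0$ in measure. Then Problem* (1) *has a unique optimal solution $x^*$, and $\|x^q-x^*\|_p\to0$.*

*Proof* From any subsequence we can extract a further one along which $D(x^q)\to u\in B$ and $G(x^q)\to0$ a.e. We work along this subsequence.

For almost every $\omega\in\Omega$, the real sequence $x^q(\omega)$ is bounded by $M(\omega)$. By (2) and (3), each of its cluster values $s$ satisfies
$$
\sum_i\partial_i\varphi(u)\,\psi\big(s-a_i(\omega)\big)=0.\tag{8}
$$
The left-hand side is strictly increasing in $s$, so there is only one cluster value. Thus $x^q$ converges a.e. to a function $x^*$. Since $|x^q-x^*|^p\le(2M)^p$, dominated convergence gives $x^q\to x^*$ in $X_p$.

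By continuity $D(x^*)=u$, so (8) says that $G(x^*)=0$. By Lemma 2.1, $x^*$ is the unique optimal solution. Every subsequence therefore has a further subsequence converging to the same limit $x^*$, and so the whole sequence converges to $x^*$. □

Part (a) of the next result is the corrected form of [PR, Theorem 4.1].

**Theorem 4.1** *Let $1<p\le2$ and $\varepsilon>0$, let $g$ satisfy* (H), *and let $a_1,\dots,a_n,x^0\in X_p$. Let $(x^q)$ be generated by* (5).

(a) *If $\varphi$ is quasiconcave, then Problem* (1) *has a unique optimal solution, and $(x^q)$ converges strongly to it.*

(b) *Whether or not $\varphi$ is quasiconcave, $(x^q)$ converges strongly to an optimal solution if and only if $\|x^{q+1}-x^q\|_p\to0$.*

*Proof* (a) The values $f(x^q)$ are nonincreasing by Proposition 3.1 and are bounded below by $\min_B\varphi$, so they have a limit $\ell$. Let $(u,v)$ be any cluster point of the pairs $(D(x^q),D(Tx^q))$. Then $\varphi(u)=\varphi(v)=\ell$, and the quasiconcave form of (4) gives
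$$
\nabla\varphi(u)\cdot(u-v)\le0.\tag{9}
$$
The pairs lie in the compact set $B\times B$, and (9) holds at all their cluster points. Lemma 3.1 therefore gives $\Delta(x^q)\to0$. By (7), $G(x^q)\to0$ in $L^2$, and Lemma 4.1 applies.

(b) Necessity is clear. If the steps tend to zero, then $G(x^q)\to0$ in $L^p$ by (7), and Lemma 4.1 applies. □

Part (a) covers $g(z)=\sum_ic_iz_i^{r_i}$ with $c_i>0$ and $1\le r_i\le p$, because $g$ is then convex and $\varphi$ is concave. In particular it covers the smoothed dynamic Weber problem. It also applies, for each fixed $\varepsilon$, to the step functions of [PR, Example 4.2], which do not belong to $W^{1,p}$.

Quasiconcavity was used only to obtain descent and (9). For a general $g$, both follow from a suitable choice of step length. Changing the step length is a known remedy for high powers of Euclidean distances (Chen 1984). The rule below minimizes a function of one real variable determined by the vectors $D(x^q)$ and $D(Tx^q)$.

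**Theorem 4.2** *Let $1<p\le2$ and $\varepsilon>0$, let $g$ satisfy* (H), *and let $a_1,\dots,a_n,x^0\in X_p$. Define*
$$
x^{q+1}=(1-\theta_q)\,x^q+\theta_q\,Tx^q,
$$
*where $\theta_q$ is the largest minimizer on $[0,1]$ of*
$$
h_q(\theta)=\varphi\big((1-\theta)D(x^q)+\theta D(Tx^q)\big).
$$
*Then Problem* (1) *has a unique optimal solution, and $(x^q)$ converges strongly to it. If $\varphi$ is quasiconcave, then every $\theta_q$ equals $1$, so the sequence is that of* (5).

*Proof* The iterates stay in $K$. Each $D_i$ is convex, because $(s^2+\varepsilon^2)^{p/2}$ has the increasing derivative $p\psi(s)$. Since $\varphi$ is increasing,
$$
f(x^{q+1})\le h_q(\theta_q)\le h_q(\theta)\qquad(0\le\theta\le1).
$$
Taking $\theta=0$ shows that $f(x^q)$ is nonincreasing, with a limit $\ell\ge\min_B\varphi$. At any cluster point $(u,v)$ of $(D(x^q),D(Tx^q))$, the same inequality yields
$$
\varphi(u)=\ell\le\varphi\big(u+\theta(v-u)\big)\qquad(0\le\theta\le1).
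$$
The right derivative at $\theta=0$ is thus nonnegative, which is (9). Convergence follows from (9) exactly as in Theorem 4.1(a).

If $\varphi$ is quasiconcave, then $h_q(\theta)\ge\min\{h_q(0),h_q(1)\}=h_q(1)$ by Proposition 3.1. Hence $\theta_q=1$. □

Finally, we show that the assumption on $\varphi$ cannot simply be deleted from Theorem 4.1(a), even for constant data. The mechanism is the familiar overshooting of Weiszfeld's iteration for high powers of the distance (see Chen 1984).

*Example 4.1* Take any $p\in(1,2]$ and $\varepsilon>0$. Let $I=[0,1]$, $m=1$, $c=\sqrt{1+\varepsilon^2}$, and
$$
a_1\equiv c,\qquad a_2\equiv-c,\qquad x^0\equiv1,\qquad g(z)=z_1^4+z_2^4 .
$$
The data belong to $W^{1,p}$, and $g$ is convex and satisfies (H). Only the values of $g$ on $[\varepsilon,\infty)^2$ matter. If positive partial derivatives are wanted on all of $\mathbb R^2$, one may replace $z_i^4$ by its tangent line at $\varepsilon$ for $z_i<\varepsilon$. Thus all hypotheses of [PR, Theorem 4.1] hold.

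For a constant function $x\equiv s$ we have $d_i(x)=\xi_i(x)$, and so $w_i(x)=\frac4p\,\xi_i(x)^2$. Therefore $Tx$ is the constant
$$
c\,\frac{(s-c)^2-(s+c)^2}{(s-c)^2+(s+c)^2+2\varepsilon^2}=-\frac{2c^2s}{s^2+c^2+\varepsilon^2}.
$$
For $s=\pm1$ the last denominator equals $2c^2$. Hence (5) generates $x^q\equiv(-1)^q$, which does not converge. Neither of its two values is optimal: $G(0)=0$ by symmetry, so the unique optimal solution is $0$.

## 5 Final remarks

The proof of Theorem 4.1 uses the Cauchy–Schwarz and Hölder inequalities, one tangent line inequality, subsequence extraction and dominated convergence. Existence of an optimal solution comes out of the argument. No Sobolev estimate, weak topology, compact embedding or abstract convergence theorem for algorithms is needed.

The descent inequality is classical, and the saving comes from Lemma 4.1. The device used there, obtaining a.e. convergence from pointwise strict monotonicity, is familiar from the theory of monotone operators (Leray and Lions 1965). It applies here because the weighted averages $Tx$ have a common bound in $L^p$, and because the equation $G(x)=0$ couples different instants only through the vector $D(x)$.

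Quasiconcavity of $\varphi$ is sufficient for the convergence of (5), and we do not claim that it is necessary. All our results concern a fixed $\varepsilon>0$, as does [PR, Theorem 4.1]. We have not treated the separate statements on $\varepsilon\to0$ in [PR, Theorems 4.2 and 4.3].

## References

Beck A, Sabach S (2015) Weiszfeld's method: old and new results. J Optim Theory Appl 164:1–40

Chen R (1984) Location problems with costs being sums of powers of Euclidean distances. Comput Oper Res 11(3):285–294

Eckhardt U (1980) Weber's problem and Weiszfeld's algorithm in general spaces. Math Program 18:186–196

Eyster JW, White JA, Wierwille WW (1973) On solving multifacility location problems using a hyperbolic approximation procedure. AIIE Trans 5:1–6

Frenk JBG, Melo MT, Zhang S (1994) The Weiszfeld method in single facility location. Investigação Operacional 14(1):35–59

Kuhn HW (1973) A note on Fermat's problem. Math Program 4:98–107

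Leray J, Lions J-L (1965) Quelques résultats de Višik sur les problèmes elliptiques non linéaires par les méthodes de Minty–Browder. Bull Soc Math France 93:97–107

Morris JG (1981) Convergence of the Weiszfeld algorithm for Weber problems using a generalized "distance" function. Oper Res 29(1):37–48

Morris JG, Verdini WA (1979) Minisum $l_p$ distance location problems solved via a perturbed problem and Weiszfeld's algorithm. Oper Res 27(6):1180–1188

Puerto J, Rodríguez-Chía AM (1999) Location of a moving service facility. Math Meth Oper Res 49(3):373–393

[PR] Puerto J, Rodríguez-Chía AM (2006) New models for locating a moving service facility. Math Meth Oper Res 63:31–51

Voss H, Eckhardt U (1980) Linear convergence of generalized Weiszfeld's method. Computing 25:243–251

Weiszfeld E (1937) Sur le point pour lequel la somme des distances de $n$ points donnés est minimum. Tôhoku Math J 43:355–386
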